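# Myths and Legends of Forecasting with Abstention: Sharp Counts under Mixing and Memory Decay

Claude

*Autonomous unpublished manuscript*

**Abstract.** The next-symbol probabilities of an unknown stationary ergodic process cannot be learned with almost surely vanishing error at all times. They can be if the forecaster may abstain, but without continuity assumptions the classical scheme has forecasting times that grow like a tower of exponentials. This paper determines how many forecasts are possible by time $T$ under dependence assumptions customary in learning theory. Under finite predictive information, *the answer is exactly of order $\ln T$*. On alphabets with at least eight letters, the answer is the same under every positive summable bound on the $\beta$-mixing coefficients, however fast it decays. If the alphabet has $q$ letters and truncating the memory to $k$ symbols costs $O(q^{-\alpha k})$, there is a phase transition. For $\alpha<1$ the optimal number of forecasts has exponent $\alpha$. For $\alpha\ge1$ *the forecasts can have density one*, and the optimal number of abstentions has exponent $1/\alpha$. The positive results adapt a counting argument from the analysis of nonconvex SGD.

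## 1 Introduction

Our subject is the *forward estimation* problem of Cover (1975): compute estimates $\hat p_t$ from $X_1^t=(X_1,\dots,X_t)$ such that

$$\|\hat p_t-p(X_1^t)\|\to0\quad\text{almost surely.}\tag{1}$$

Here $(X_t)_{t\in\mathbb Z}$ is stationary and ergodic, with unknown law $P$, on an alphabet $\mathcal A$ of $q\ge2$ letters. The vector $p(u)$ is the conditional law of the symbol following the word $u$. The norm is Euclidean.

Problem (1) has no universal solution (Bailey, 1976; Ryabko, 1988), and two relaxations are standard. (*i*) The error can be made to vanish in Cesàro mean. Accurate forecasts then have density one, but the user is not told which ones they are. (*ii*) The forecaster may abstain, and (1) is required only along the forecasts it issues. We study the second relaxation.

A *forecaster* sees $X_1^t$ and an independent random seed, and either outputs $\hat p_t$ or abstains. A forecast is *$\epsilon$-bad* if its error in (1) exceeds $\epsilon$. The forecaster is *sound* for $P$ if, almost surely, it issues finitely many $\epsilon$-bad forecasts for each $\epsilon>0$.

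Let $N(T)$ count the forecasts issued by time $T$. A function $n(T)$ is *attainable* on a class if a single forecaster, for every $P$ in the class, is sound and almost surely has $N(T)\ge n(T)$ for all large $T$.

Morvai (2003) gave a universally sound forecaster. When the entropy is positive, its $k$th forecast comes after a tower of exponentials of height $k-O(1)$. Learning theory usually improves on bare ergodicity by bounding the dependence. So we ask: *How many sound forecasts does a mixing rate or a bound on memory permit? When can the forecasts have density one?*

Our starting point is an argument of Dutta et al. (2023) for nonconvex SGD. They restrict a telescoping budget to a window of late iterates and charge at least $\epsilon$ to each bad iterate, which bounds the number of bad iterates in the window. In our setting the budget is conditional entropy, and a forecaster rations its forecasts so that the charges over all windows have a finite sum. Our contributions are as follows.

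- Under finite predictive information, $n(T)$ is attainable if and only if $n(T)=O(\ln T)$. Stronger polynomial memory decay gives exactly $\ln^aT$; see Theorem 2.
- Summable $\beta$-mixing also gives order $\ln T$, and for $q\ge8$ no positive mixing bound gives more. Every polynomial mixing rate already gives $(\ln T)^{1-o(1)}$; see Theorems 3 and 4.
- Under exponential memory decay we find the optimal exponents for forecasts and abstentions, and the exact threshold for density one; see Theorem 5 and Corollary 1.

## 2 Brief literature review

**Forward estimation.** Bailey (1976) proved both the impossibility of (1) and the possibility of Cesàro consistency. Morvai and Weiss (2005a) gave a simple Cesàro consistent estimator that also solves (1) when the conditional law is a continuous function of the past.

**Intermittent estimation** was introduced by Morvai (2003). The search for faster schemes on subclasses is surveyed by Morvai and Weiss (2007). Under almost sure continuity of the conditional law, they obtained exponentially and then polynomially growing forecasting times (2003, 2005b). For finitarily Markovian processes with exponential tails they obtained density one (2021). They also showed that a universally sound scheme cannot eventually forecast at every time on every Markov chain (2005c).

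The classes studied here assume no continuity. For them we know of no published guarantee beyond Morvai's, and no published limit on the rate of forecasting.

**Dependence in learning theory** is commonly measured by $\beta$-mixing (Yu, 1994) or by predictive information (Bialek et al., 2001). Sharan et al. (2018) showed that bounded predictive information makes short contexts sufficient *on average*, and used parity constructions to prove hardness. Counting abstentions is the criterion of KWIK learning (Li et al., 2008).

**Borrowed tools.** Averaging over the last occurrences of a context follows Morvai, Yakowitz and Algoet (1997). Defeating a forecaster by successive perturbations goes back to Bailey and Ryabko. Entrywise perturbation bounds for stationary laws appear in O'Cinneide (1993).

## 3 Assumptions

Let $\pi_t$ be the law of $X_{t+1}$ given $X_{\le t}$. Let $h_k=H(X_1\mid X_{-k+1}^0)$, in nats, and let $h=\lim_kh_k$. The cost of remembering only $k$ symbols is

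$$\Delta_k:=h_k-h=\mathbb E\,\mathrm{KL}\big(\pi_0\,\|\,p(X_{-k+1}^0)\big).$$

It is the tail of the telescoping series $\sum_j(h_{j-1}-h_j)$. Pinsker's inequality gives

$$\mathbb E\|\pi_t-p(X_{t-k+1}^t)\|^2\le2\Delta_k.\tag{2}$$

For $k\ge0$, let $\beta(k)$ be the total variation distance between the law of $(X_{\le0},X_{>k})$ and the product of its marginals. Each assumption below defines a separate class of stationary ergodic laws.

**Assumption 1 (Polynomial memory decay).** For a given $a\ge1$, we have $\sum_{k\ge1}k^{a-1}\Delta_k<\infty$.

**Assumption 2 (Exponential memory decay).** For a given $\alpha>0$, we have $\Delta_k=O(q^{-\alpha k})$.

**Assumption 3 (Mixing).** For a given positive sequence $b$, we have $\beta(k)\le b(k)$ for all $k\ge0$.

*Remark 1.* By the chain rule, $\sum_{k=0}^{n-1}\Delta_k=I(X_{\le0};X_1^n)$. Thus Assumption 1 with $a=1$ says that the predictive information, also called excess entropy, is finite. The forecaster knows $a$, $\alpha$ or $b$, but no constant that depends on $P$.

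## 4 Analysis

One forecaster gives most of our positive results. Divide time into windows $W_i=(2^i,2^{i+1}]$. For each window choose a context length $1\le k_i\le2^{i-1}$ and a quota $M_i\le2^i$. If a choice below violates these bounds for finitely many $i$, abstain in those windows.

The first $M_i$ times of $W_i$ are *candidates*. At a candidate $t$, find the times $s\in[k_i,t)$ whose context $X_{s-k_i+1}^s$ equals that of $t$. If there are at least $i^2$ of them, output the empirical law of $X_{s+1}$ over the latest $i^2$. Otherwise *decline* the candidate. Abstain at all other times.

**Theorem 1.** *Let $P$ be stationary. Let $B_i$ and $C_i$ count the $\epsilon$-bad forecasts and the declined candidates in $W_i$. Then*

$$\mathbb EB_i\le\frac{72M_i\Delta_{k_i}}{\epsilon^2}+4^{i+1}q\,e^{-i^2\epsilon^2/(8q)},\qquad C_i\le i^2q^{k_i},\qquad \mathbb EC_i\le M_i\,i^2q^{k_i}2^{1-i}.$$

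*Consequently, the forecaster is sound if $\sum_iM_i\Delta_{k_i}<\infty$. If $\sum_ii^2q^{k_i}2^{-i}<\infty$, then almost surely it issues at least $M_i/2$ forecasts in every sufficiently late window.*

The proof splits the error into a martingale average and three terms controlled by (2); see §A.1. Roughly, contexts of length $\log_qT$ can be learned by time $T$, and each forecast is charged the entropy left beyond that length.

**Legend I: The entropy budget determines the number of forecasts.** Under Assumption 1 we can afford a constant multiple of $i^{a-1}$ forecasts in $W_i$. For the converse, we change the next-symbol law after a sparse random set of long words. The forecaster cannot recognize such a word on its first appearance, so too many forecasts will hit one.

**Theorem 2.** *Under Assumption 1, $n(T)$ is attainable if and only if $n(T)=O(\ln^aT)$.*

*Remark 2.* All our converses hold in the following form. For every forecaster that is sound on the class, randomized or not, some process in the class has $N(T)<n(T)$ infinitely often with probability one.

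**Myth I: Sufficiently fast mixing permits frequent forecasts.** Summable mixing implies finite predictive information (Lemma 1), so Theorem 2 gives order $\ln T$. Faster mixing might be expected to give more. However, mixing measures the dependence left after a block is *erased*. A long parity check loses its effect when one of its bits is erased, yet it can control the next symbol when all its bits are seen.

**Theorem 3.** *Consider Assumption 3.*

(*i*) *If $\sum_kb(k)<\infty$, every $n(T)=O(\ln T)$ is attainable.*

(*ii*) *If $q\ge8$, then for every positive sequence $b$, every attainable $n(T)$ is $O(\ln T)$.*

Slow mixing also costs little. The expected budget may then be infinite, but a finite budget remains along each path, and we count bad times against it.

**Theorem 4.** *Under Assumption 3 with $b(k)=O(k^{-\zeta})$ and $0<\zeta<1$, the function $\ln T/(\ln\ln T)^c$ is attainable for every $c>1/\zeta$.*

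**Legend II: Fast enough forgetting gives density one.** Under Assumption 2, a forecast near time $T$ is charged about $T^{-\alpha}$. For $\alpha<1$ this limits the number of forecasts. For $\alpha>1$ every time can be a candidate, using contexts of length about $\alpha^{-1}\log_qT$. The abstentions then come from learning the roughly $T^{1/\alpha}$ contexts.

**Theorem 5.** *Consider Assumption 2.*

(*i*) *If $\alpha<1$, then $T^\alpha/\ln^7T$ is attainable, and $T^\gamma$ is not attainable for any $\gamma>\alpha$.*

(*ii*) *If $\alpha\ge1$, then $T-T^{1/\alpha}\ln^5T$ is attainable, and $T-T^\gamma$ is not attainable for any $\gamma<1/\alpha$.*

The positive part of (*ii*) is vacuous at $\alpha=1$. An additional entropy argument settles the density at this critical value.

**Corollary 1.** *Under Assumption 2, a sound forecaster with $N(T)/T\to1$ almost surely on the whole class exists if and only if $\alpha\ge1$. If $\alpha<1$, every sound forecaster has $\liminf_TN(T)/T=0$ almost surely on some process in the class.*

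> **Open questions.** (*i*) Does Theorem 3(*ii*) hold for $2\le q<8$? (*ii*) Is a power of $\ln\ln T$ necessary in Theorem 4? (*iii*) What are the subpolynomial factors in Theorem 5?

## 5 Conclusion

Charging forecasts to the tail of an entropy budget gives their optimal number under polynomial memory decay, and the optimal exponents under exponential decay. It also identifies when sound forecasts can have density one. Mixing rates behave differently: on eight or more letters, every positive summable bound permits the same order, $\ln T$.

## References

- V. Anantharam and P. Tsoucas. A proof of the Markov chain tree theorem. *Statist. Probab. Lett.* 8, 1989.
- D. H. Bailey. *Sequential Schemes for Classifying and Predicting Ergodic Processes.* PhD thesis, Stanford, 1976.
- W. Bialek, I. Nemenman and N. Tishby. Predictability, complexity, and learning. *Neural Comput.* 13, 2001.
- T. M. Cover. Open problems in information theory. *IEEE Joint Workshop on Information Theory*, 1975.
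- A. Dutta, E. H. Bergou, S. Boucherouite, N. Werge, M. Kandemir and X. Li. Demystifying the myths and legends of nonconvex convergence of SGD. arXiv:2310.12969, 2023.
- L. Li, M. Littman and T. Walsh. Knows what it knows: a framework for self-aware learning. *ICML*, 2008.
- G. Morvai. Guessing the output of a stationary binary time series. In *Foundations of Statistical Inference*, 2003.
- G. Morvai and B. Weiss. Forecasting for stationary binary time series. *Acta Appl. Math.* 79, 2003.
- G. Morvai and B. Weiss. Forward estimation for ergodic time series. *Ann. Inst. H. Poincaré Probab. Statist.* 41, 2005a.
- G. Morvai and B. Weiss. Prediction for discrete time series. *Probab. Theory Related Fields* 132, 2005b.
- G. Morvai and B. Weiss. Limitations on intermittent forecasting. *Statist. Probab. Lett.* 72, 2005c.
- G. Morvai and B. Weiss. On sequential estimation and prediction for discrete time series. *Stoch. Dyn.* 7, 2007.
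- G. Morvai and B. Weiss. Intermittent estimation for finite alphabet finitarily Markovian processes with exponential tails. *Kybernetika* 57, 2021.
- G. Morvai, S. Yakowitz and P. Algoet. Weakly convergent nonparametric forecasting of stationary time series. *IEEE Trans. Inform. Theory* 43, 1997.
- C. A. O'Cinneide. Entrywise perturbation theory and error analysis for Markov chains. *Numer. Math.* 65, 1993.
- K. R. Parthasarathy. On the category of ergodic measures. *Illinois J. Math.* 5, 1961.
- B. Ya. Ryabko. Prediction of random sequences and universal coding. *Probl. Inf. Transm.* 24, 1988.
- V. Sharan, S. Kakade, P. Liang and G. Valiant. Prediction with a short memory. *STOC*, 2018.
- B. Yu. Rates of convergence for empirical processes of stationary mixing sequences. *Ann. Probab.* 22, 1994.

## A Proofs

### A.1 The window budget: proof of Theorem 1

Write $k=k_i$ and $m=i^2$. Fix a candidate $t$ with context $u$. Let $\tau_1>\dots>\tau_m$ be the last $m$ earlier times with this context in the two-sided process. They exist by Poincaré recurrence. Writing $\mathbf e_x$ for the point mass at $x$, the error of an issued forecast is

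$$\frac1m\sum_l(\mathbf e_{X_{\tau_l+1}}-\pi_{\tau_l})+\frac1m\sum_l(\pi_{\tau_l}-p(u))+(p(u)-\pi_t)+(\pi_t-p(X_1^t)).$$

Shifting to the previous occurrence of the current context preserves $P$, because on each cylinder it is a first-return map of the inverse shift. Hence (2) bounds the $L^2$ norm of each $\pi_{\tau_l}-p(u)$ by $\sqrt{2\Delta_k}$. The same bound holds for the last two terms, since $\Delta_t\le\Delta_k$. The sum of the last three terms therefore has norm above $\epsilon/2$ with probability at most $72\Delta_k/\epsilon^2$.

If the forecast is issued, then $\tau_m=s$ for some $s\in[1,2^{i+1}]$. For fixed $s$, the first $m$ times at or after $s$ with the context of $s$ are stopping times. The corresponding vectors $\mathbf e_{X_{\tau+1}}-\pi_\tau$ are martingale differences with coordinates in $[-1,1]$. By Azuma's inequality, their average has norm above $\epsilon/2$ with probability at most $2qe^{-m\epsilon^2/(8q)}$. Summing over $s$ and the candidates bounds $\mathbb EB_i$.

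Each context is declined at most $m$ times, so $C_i\le mq^k$.

Put $n=2^{i-1}$, and call a time *rare* if fewer than $m$ of the preceding $n$ times share its context. Any $n$ consecutive times include at most $mq^k$ rare ones. By stationarity, each time is rare with probability at most $mq^k/n$. Declined candidates are rare, which bounds $\mathbb EC_i$.

The two consequences follow from Markov's inequality and Borel–Cantelli. ∎

### A.2 Positive results under memory decay

**Theorem 2.** Fix $K>0$ and take

$$k_i=\lceil i/(2\log_2q)\rceil,\qquad M_i=\lceil Ki^{a-1}\rceil.$$

Both series in Theorem 1 converge. Hence the forecaster is sound and $\liminf_T N(T)/(\log_2T)^a\ge K/(2a)$. The constant $K$ is arbitrary.

**Theorem 5(*i*).** Take

$$k_i=\lfloor\log_q(2^i/i^4)\rfloor,\qquad M_i=\lfloor q^{\alpha k_i}/i^2\rfloor.$$

Both series have terms $O(i^{-2})$. The last complete window before $T$ contributes $\Omega(T^\alpha/\ln^6T)$ forecasts.

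**Theorem 5(*ii*).** Take

$$k_i=\lceil\alpha^{-1}\log_q(i^22^i)\rceil,\qquad M_i=2^i.$$

Then $M_i\Delta_{k_i}=O(i^{-2})$, so the forecaster is sound. Summing $C_i\le i^2q^{k_i}$ gives $T-N(T)=O(T^{1/\alpha}\ln^4T)$.

**Corollary 1.** Given Theorem 5, only $\alpha=1$ remains. Use the last forecaster, and first suppose $h<\ln q$. Fix $h'\in(h,\ln q)$. Call $t$ *$K$-typical* if the word $X_{t-k+1}^t$ has probability at least $e^{-h'k}$ for every $k\ge K$. By the Shannon–McMillan–Breiman theorem for the reversed process and the ergodic theorem, the density of $K$-typical times tends to one as $K\to\infty$.

When $k_i\ge K$, these times have at most $e^{h'k_i}$ distinct contexts. They contribute at most $i^2e^{h'k_i}=o(2^i)$ abstentions to $W_i$. Thus $N(T)/T\to1$.

If $h=\ln q$, the process is i.i.d. uniform. To cover it, override the forecaster and output the uniform law whenever every word $u$ of length at most $\ln\ln t$ has frequency in $X_1^t$ within $t^{-1/4}$ of $q^{-|u|}$. Under the uniform law this test eventually always passes, by the bounded differences inequality and Borel–Cantelli. Under any other ergodic law it eventually always fails, by the ergodic theorem. ∎

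### A.3 Planting rare contexts

Fix distinct positive distributions $\mu^0,\mu^1$ on $\mathcal A$ with $|\ln(\mu^1(x)/\mu^0(x))|\le\eta$ for all $x$. Put $D=\|\mu^0-\mu^1\|$.

Call a stationary law *admissible* if every $p(u)$ lies on the segment $[\mu^0,\mu^1]$. Admissible laws form a weakly compact set. Under such a law, the probability of a word $u$ given any past is within a factor $e^{\eta|u|}$ of $\prod_l\mu^0(u_l)$.

**Proposition 1.** *For each $L$ in an infinite set of positive integers, let $U_L\subseteq\mathcal A^L$, integers $T_L\ge L$ and $v_L,n_L\ge1$, and a weight $w_L\ge1$ be given. Put $R_L=e^{\eta(v_L+2)}$ and $\sigma_L=\sup_PP(X_1^L\in U_L)$, with suprema over admissible laws. Suppose that*

$$\sup_PP\big(\text{some }u\in U_L\text{ occurs more than }v_L\text{ times in }X_1^{T_L}\big)\to0,\tag{3}$$

$$\frac{v_LR_L}{n_L}\max\{1,\sigma_Lw_L\}\to0.\tag{4}$$

*Call a time $t\in[L,T_L]$ $L$-relevant if $X_{t-L+1}^t\in U_L$. For every forecaster there are $L_1<L_2<\cdots$ and an admissible ergodic $P$ with*

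$$\Delta_k\le\eta\sum_{j:L_j>k}2^{-j}/w_{L_j}\tag{5}$$

*and the following property. If the forecaster is sound for $P$, then almost surely, for all large $j$, it forecasts at fewer than $n_{L_j}$ of the $L_j$-relevant times.*

*Proof.* We omit the subscript $L$. By (4), we can choose $\rho\to0$ such that $\rho\sigma w\to0$ and $\rho n/(vR)\to\infty$.

**Step 1: Changing one word.** Let $g$ be a $\{0,1\}$-valued function of finitely many recent symbols. Let $Q$ be the stationary Markov law with next-symbol distribution $\mu^g$. Take $L$ larger than the order of $g$, with $\rho\le1/2$. Form $A\subseteq U$ by including each word independently with probability $\rho$. Let $Q_A$ be the stationary law with next-symbol distribution $\mu^{g\oplus1_A}$. It is admissible and ergodic.

The Markov chain tree theorem (Anantharam and Tsoucas, 1989) applies to finite irreducible chains. It says that the stationary probability of a state is proportional to the sum, over spanning trees directed toward that state, of the products of their transition probabilities.

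Changing the membership of one word $u$ in $A$ alters one row of the transition matrix on $\mathcal A^L$. Each tree uses that row at most once. So every stationary probability changes by a factor of at most $e^{2\eta}$.

This has two consequences. First, writing $Q_A(A)$ for $Q_A(X_1^L\in A)$,

$$\mathbb E\,Q_A(A)=\rho\sum_{u\in U}\mathbb E\,Q_{A\cup\{u\}}(u)\le e^{2\eta}\rho\sigma.\tag{6}$$

Second, if $|y|\ge L$ and $u$ occurs at most $v$ times in the word $y$, then

$$R^{-1}\le Q_{A\cup\{u\}}(y)/Q_{A\setminus\{u\}}(y)\le R.\tag{7}$$

**Step 2: Many forecasts force an error.** Draw $A$ and then $X\sim Q_A$. Call a relevant forecasting time $t$ a *test* if its context occurs at most $v$ times in $X_1^t$ and was not the context of an earlier test. This depends only on the seed and $X_1^t$.

Condition on the seed, on the observations up to the $l$th test, and on $A\setminus\{u\}$, where $u$ is the context of that test. These determine the errors at all earlier tests. By (7) and Bayes' rule, each of $u\in A$ and $u\notin A$ has conditional probability at least $\rho/R$. In at least one of the two cases, the forecast has error at least $D/2$. Thus the probability that $l$ tests occur and the first $l$ all have error below $D/2$ is at most $(1-\rho/R)^l$.

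Let $E$ be the event that at least $n$ relevant forecasts are issued, all with error below $D/2$. Outside the event in (3), $n$ relevant forecasts include at least $n/v$ tests. Hence

$$\mathbb E\,Q_A(E)\le o(1)+e^{-\rho n/(vR)}\to0.$$

Together with (6), this gives deterministic sets $A=A_L$ such that $Q_A(E)+wQ_A(A)\to0$.

For these sets, $Q_A\to Q$ weakly. Indeed, for every word $y$ longer than the order of $g$ and every letter $x$,

$$|Q_A(yx)-Q_A(y)\mu^{g(y)}(x)|\le Q_A(A)\to0.$$

Every limit point is therefore a stationary Markov law with the kernel of $Q$, and so equals $Q$.

**Step 3: Iteration.** The ergodic laws form a $G_\delta$ subset of the stationary laws (Parthasarathy, 1961). Write this subset as $\bigcap_jO_j$ with each $O_j$ open. Start from $g_0=0$ and its law $Q_0$, and let $\mathcal N_0$ be the set of all admissible laws. Neighborhoods are taken within this set.

Suppose $\mathcal N_{j-1}$ is a closed neighborhood of $Q_{j-1}$. Apply Step 2 to $g_{j-1}$ with a large $L_j$. We obtain a set $A_j$, an event $E_j$, the rule $g_j=g_{j-1}\oplus1_{A_j}$, and its law $Q_j$ in the interior of $\mathcal N_{j-1}$, with $Q_j(E_j)+w_{L_j}Q_j(A_j)<2^{-j}$.

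Choose a closed neighborhood $\mathcal N_j\subseteq\mathcal N_{j-1}\cap O_j$ of $Q_j$ such that every $P\in\mathcal N_j$ satisfies two conditions:

- $P(E_j)+w_{L_j}P(A_j)<2^{-j}$, where errors in $E_j$ are still measured against $Q_j$.
- After each word of length at most $T_{L_j}$, the conditional laws under $P$ and $Q_j$ differ by less than $D/4$.

Both are open conditions on finitely many word probabilities, so this is possible.

Let $P$ be a limit point of $(Q_j)$. It lies in every $\mathcal N_j$ and is therefore ergodic. Almost surely only finitely many $E_j$ occur. If the forecaster is sound for $P$, then for large $j$ all its forecasts in $[L_j,T_{L_j}]$ are at distance less than $D/2$ from the conditional laws of $Q_j$. The failure of $E_j$ then means that fewer than $n_{L_j}$ relevant forecasts were issued.

It remains to prove (5). Under $Q_J$, predict with the rule that keeps only the changes with $L_j\le k$. This rule uses at most $k$ symbols. Its excess log loss is at most $\eta$ when an omitted change applies, and zero otherwise. Thus for $m>k$,

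$$h_k(Q_J)-h_m(Q_J)\le\Delta_k(Q_J)\le\eta\sum_{j\le J:\,L_j>k}Q_J(A_j)\le\eta\sum_{j:L_j>k}2^{-j}/w_{L_j}.$$

The left side is weakly continuous. Pass to $P$, and then let $m\to\infty$. ∎

### A.4 Converses under memory decay

**Theorem 2.** Suppose $n(T)/\ln^aT\to\infty$ along a sequence of times $T$. Put $L=\lceil8\ln T\rceil$, thinning the sequence so that these values are distinct. Take $\mu^0$ uniform, $\eta=\ln(3/2)$, and

$$U_L=\mathcal A^L,\quad T_L=T,\quad v_L=1,\quad w_L=L^a,\quad n_L=\lceil n(T)/2\rceil.$$

Every letter has conditional probability at most $3/4$. Two given contexts, even overlapping ones, therefore coincide with probability at most $(3/4)^L$. Since $T^2(3/4)^L\to0$, condition (3) holds. Condition (4) holds because $L^a/n_L\to0$.

By (5), the resulting law has $\sum_kk^{a-1}\Delta_k\le\eta$. A sound forecaster has $N(T)<L+n_L\le n(T)$ at all sufficiently late selected times. The last inequality uses $a\ge1$. ∎

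**Theorem 5.** Fix $\delta\in(0,1/5)$ and $\kappa\ge1$. Choose $\mu^0$ whose entries have geometric mean $q^{-\kappa}$. If $\kappa=1$, this is the uniform law, and we take $U_L=\mathcal A^L$. If $\kappa>1$, restrict to multiples $L$ of $q$, and let $U_L$ consist of the words containing each letter equally often. In both cases $|U_L|=q^{L-o(L)}$, and each of its words has $\mu^0$-probability $q^{-\kappa L}$. Set

$$r=\lceil2/\delta\rceil,\quad\eta=\frac{\delta\ln q}{r},\quad T_L=\lfloor q^{(\kappa-2\delta)L}\rfloor,\quad v_L=rL,\quad w_L=q^{\alpha L}.$$

A word with more than $rL$ occurrences has $r$ disjoint ones. So the probability in (3) is at most

$$q^L\big(T_Lq^{-(\kappa-\delta)L}\big)^r\le q^{-L}.$$

Also $v_LR_L=q^{\delta L+o(L)}$, and (5) gives $\Delta_k\le\eta q^{-\alpha k}$.

For (*i*), take $\kappa=1$ and $n_L=\lceil q^{(\alpha+2\delta)L}\rceil$. Then (4) holds. Choose $\delta$ with $\alpha+2\delta<\gamma(1-2\delta)$. A sound forecaster has $N(T_L)<L+n_L<T_L^\gamma$ at all sufficiently late selected lengths.

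For (*ii*), take $\kappa=\alpha+7\delta$ and $n_L=\lceil q^{(1-4\delta)L}\rceil$. Now $\sigma_L\le q^{(1-\kappa+\delta)L}$, so $\sigma_Lw_L\le q^{(1-6\delta)L}$ and (4) holds.

Split $[1,T_L]$ into $\lfloor T_L/L\rfloor$ full blocks of length $L$. Given the past, each block lies in $U_L$ with probability at least $q^{(1-\kappa-\delta)L-o(L)}$. The number of relevant times therefore dominates a binomial variable with mean $q^{(1-3\delta)L-o(L)}$. By Chebyshev's inequality and Borel–Cantelli, it eventually exceeds $2n_L$.

At all sufficiently late selected lengths, a sound forecaster thus abstains more than

$$n_L\ge T_L^{(1-4\delta)/(\alpha+5\delta)}$$

times. For small $\delta$ this exceeds $T_L^\gamma$. ∎

### A.5 Positive results under mixing

**Lemma 1.** *Let $\Sigma=\sum_{t\ge0}\|\pi_t-p(X_1^t)\|^2$. If $\sum_k\beta(k)<\infty$, then $\sum_k\Delta_k<\infty$. If $\beta(k)=O(k^{-\zeta})$, then $P(\Sigma>x)=O(x^{-\zeta})$.*

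*Proof.* Put $\Lambda_n=P(X_1^n\mid X_{\le0})/P(X_1^n)$. For $0\le k<n$,

$$\Lambda_n\le\frac{P(X_{k+1}^n\mid X_{\le0})}{P(X_{k+1}^n)}\cdot\frac1{P(X_1^k\mid X_{k+1}^n)}.$$

The event that the first factor exceeds 2 has at least twice as much probability under the joint law as under the product law. Its probability is therefore at most $2\beta(k)$. The second factor exceeds $q^{2k}$ with probability at most $q^{-k}$. Hence

$$P(\ln\Lambda_n>\ln2+2k\ln q)\le2\beta(k)+q^{-k}.\tag{8}$$

This also holds for $k\ge n$, because $\Lambda_n\le1/P(X_1^n)$. Summing (8) over $k$ bounds $\mathbb E\ln\Lambda_n=\sum_{k<n}\Delta_k$ uniformly in $n$, which proves the first claim.

For the second, we use the standard Hellinger supermartingale. Probability vectors satisfy $\sum_x\sqrt{p(x)\pi(x)}\le e^{-\|p-\pi\|^2/8}$. If $\Sigma_n$ is the sum of the first $n$ terms of $\Sigma$, successive conditioning gives $\mathbb E[\Lambda_n^{-1/2}e^{\Sigma_n/8}]\le1$. So $P(\Sigma_n>4\ln\Lambda_n+8k)\le e^{-k}$. Combine this with (8) and let $n\to\infty$. ∎

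Theorem 3(*i*) follows from Lemma 1 and Theorem 2.

**Proof of Theorem 4.** Fix $c'\in(1/\zeta,c)$. At stage $j$ put

$$K=2^j,\qquad s=\lceil q^{8K/\zeta}\rceil,\qquad J=\lfloor j^{c'}\rfloor.$$

For $|u|\le K$, let $\hat P(u)$ be the fraction of positions $1,\dots,s-K$ at which $u$ starts. Use the seed to choose uniformly one of $J$ disjoint blocks of $\lfloor K/J\rfloor$ integers in $[0,K)$. For each $l$ in that block, at time $s+l$ output $(\hat P(ux)/\hat P(u))_x$, where $u=X_{s+1}^{s+l}$. Output the uniform law if the denominator vanishes.

Occurrence indicators that start $d\ge K$ positions apart have covariance at most $\beta(d-K)$ in absolute value. Thus $\operatorname{Var}\hat P(u)=O(s^{-\zeta})$. By Chebyshev's inequality, all these frequencies are accurate to $q^{-3K}$, except with probability $O(q^{7K}s^{-\zeta})=O(q^{-K})$. Also, the word $X_{s+1}^{s+K}$ has probability at least $q^{-2K}$, except with probability $q^{-K}$. So almost surely, the forecasts of all late stages are within $O(q^{-K})$ of $p(X_{s+1}^{s+l})$.

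By stationarity, the number of $l\ge0$ with $\|p(X_{s+1}^{s+l})-\pi_{s+l}\|>\epsilon$ is stochastically at most $\Sigma/\epsilon^2$. The random block contains such an $l$ with probability at most

$$\mathbb E\min\{1,\Sigma/(\epsilon^2J)\}=O(J^{-\zeta}),$$

which is summable in $j$. Finally, $\Sigma<\infty$ almost surely, so $\pi_t-p(X_1^t)\to0$. The forecaster is therefore sound. The last complete stage before $T$ contributes $\Omega(\ln T/(\ln\ln T)^{c'})$ forecasts. ∎

### A.6 Arbitrarily fast mixing: proof of Theorem 3(*ii*)

Fix a forecaster, and suppose $n(T)/\ln T\to\infty$ along a sequence of times. We use eight letters, written $X_t=(Y_t,S_t,Z_t)\in\{0,1\}^3$.

**Step 1: The process.** For each level $j\ge1$, put $r_j=j+2$ and fix primes $d_{j,i},d'_{j,i}$ for $1\le i\le r_j$. All these primes, across all levels, are distinct. Let $\Pi_J$ be the product of the primes of levels at most $J$. Define

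$$m_0=0,\qquad m_J=(4J+1)\Pi_J,\qquad\epsilon_j=2^{-j-2}\min\Big\{1,\min_{k<m_j}b(k)\Big\}.$$

In Steps 3 and 4 we choose increasing lengths $\ell_j$, sets $A_j\subseteq\{0,1\}^{\ell_j}$ and maps $f_j:\{0,1\}^{\ell_j}\to\mathbb F_2^{r_j}$, subject to

$$\ell_j|A_j|2^{-\ell_j}\le\epsilon_j.\tag{9}$$

Let the bits $Y_t,S_t$ and the vectors $F_{j,t}\in\mathbb F_2^{r_j}$ all be independent and uniform. Time $t$ is *marked* at level $j$ if $Y_{t-\ell_j+1}^t\in A_j$. It is *active* if, in addition, none of the preceding $\ell_j-1$ times is marked at that level. Activity depends only on $Y$ in the *span* $(t-2\ell_j,t]$. Active times of level $j$ are at least $\ell_j$ apart.

If $t$ is inactive at level $j$, put $V_{j,t+1}=F_{j,t+1}$. If it is active, define the coordinates of $V_{j,t+1}$ by the parities

$$V_{j,t+1}(i)=f_j(Y_{t-\ell_j+1}^t)(i)+\sum_{\substack{0\le s<\ell_j\\ d_{j,i}\mid s}}S_{t-s}+\sum_{\substack{\ell_j\le s<2\ell_j\\ d'_{j,i}\mid s}}S_{t-s}\pmod2.$$

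Finally, let $Z_t=\sum_j1\{V_{j,t}=0\}\bmod2$. The sum is almost surely finite by (9) and Borel–Cantelli. The resulting law $P$ is a stationary factor of an i.i.d. process, and so is ergodic.

**Step 2: Mixing.** Fix $k$, and choose $J$ with $m_J\le k<m_{J+1}$. Let $G$ be the event that no active span of level above $J$ contains $k$. It depends only on $Y$, and (9) gives $P(G^c)\le2\sum_{j>J}\epsilon_j$.

Call a span ending at $t\ge k$ *crossing* if it meets $(-\infty,0]$. Define $\tilde X_{>k}$ by using $F_{j,t+1}$ in place of $V_{j,t+1}$ for every crossing span. Then $\tilde X_{>k}$ depends only on underlying variables with positive time indices. It is therefore independent of $X_{\le0}$.

We claim that, given any $Y$ in $G$, the pairs $(X_{\le0},X_{>k})$ and $(X_{\le0},\tilde X_{>k})$ have the same law. For $J=0$ they are equal, so let $J\ge1$.

A parity that enters $X_{>k}$ can use a bit of $S_1^k$ only if its span contains $k$. On $G$ there are at most $2J$ such active spans. Their left ends and midpoints cut $[1,k]$ into at most $4J+1$ intervals. One of these intervals, $I$, has length at least $\Pi_J$.

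Each of these spans either misses $I$ or contains it within one half. Two spans of the same level cannot contain it in corresponding halves, because their right ends are at least $\ell_j$ apart. Thus the parities meeting $I$ use residue classes modulo distinct primes there.

Every crossing span contains $I$. By the Chinese remainder theorem, each of its parities, if the span is active, uses a bit $S_s$ with $s\in I$ that no other parity entering $X_{>k}$ uses. Given all the remaining underlying variables, these private bits make the crossing parities independent and uniform. The unused vectors $F_{j,t+1}$ that replace them in $\tilde X$ have the same distribution. This proves the claim.

The law of $(X_{\le0},X_{>k})$ is thus within $P(G^c)$ of a product law with the same first marginal. Hence

$$\beta(k)\le2P(G^c)\le4\sum_{j>J}\epsilon_j\le b(k).$$

This holds however large the lengths $\ell_j$ are.

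**Step 3: Choosing one level.** Let $P_J$ be the law obtained by setting $A_j=\emptyset$ for $j>J$. Under $P_J$, for $t\ge2\ell_J$,

$$\theta_t:=\mathbb E[(-1)^{Z_{t+1}}\mid X_1^t]=\prod_{j\text{ active at }t}(-1)^{1\{V_{j,t+1}=0\}}\prod_{j\text{ inactive at }t}(1-2^{-j-1}).$$

In particular, $|\theta_t|\ge1/2$. Put $\hat\theta_t=\sum_{y,s,z}(-1)^z\hat p_t(y,s,z)$, and call a forecast *wrong* if $\hat\theta_t\theta_t\le0$. By Cauchy–Schwarz, a wrong forecast has error at least $1/(2\sqrt8)>1/6$.

Suppose the levels below $J$ are fixed. Take $T$ large in our sequence and set

$$\ell=\ell_J=\lceil3\log_2T\rceil,\qquad\rho=\frac{\epsilon_J}{2\ell},\qquad n=\lceil n(T)/2\rceil.$$

Then $n\rho\to\infty$. Include each word in $A_J$ independently with probability $\rho$, and choose $f_J$ uniformly. Let $E_J$ be the event that at least $n$ forecasts are issued in $[2\ell,T]$ and none of them is wrong.

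The words $Y_{t-\ell+1}^t$ for $-\ell\le t\le T$ are distinct, except with probability $O(T^22^{-\ell})=o(1)$. When they are distinct, each reads a new entry of $A_J$ and $f_J$. Up to $o(1)$ in total variation, we may therefore work in an ideal experiment. In it the level-$J$ marks are i.i.d. Bernoulli$(\rho)$, and $V_{J,1},\dots,V_{J,T+1}$ are i.i.d. uniform. The two families are independent of each other and of $Y$, $S$, the other levels and the seed.

In this experiment the forecasting times are independent of the marks. Suppose there are at least $n$ of them in $[2\ell,T]$, and consider the first $n$. With probability $1-o(1)$, at least $n\rho/2$ are marked. The expected number that are marked but inactive is at most $n\rho\cdot\ell\rho=n\rho\epsilon_J/2$. So, except with probability $2\epsilon_J+o(1)$, at least $n\rho/4$ are active.

Now condition instead on the marks, $Y$, $S$, the other levels and the seed, and reveal the vectors $V_{J,t}$ in order. At an active forecasting time $t$, the forecast and all other factors of $\theta_t$ are known before $V_{J,t+1}$ is revealed. Each sign of $\theta_t$ has conditional probability at least $2^{-r_J}$. Hence, averaging over $(A_J,f_J)$,

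$$\mathbb E\,P_J(E_J)\le2\epsilon_J+(1-2^{-r_J})^{n\rho/4}+o(1)=2\epsilon_J+o(1).$$

Condition (9) holds with probability $1-o(1)$, because $\rho2^\ell\to\infty$. For every sufficiently large $T=T_J$ in our sequence, we can therefore fix $(A_J,f_J)$ satisfying (9) with $P_J(E_J)<3\epsilon_J<2^{-J}$.

**Step 4: All levels together.** The laws of $X_1^{T_J+1}$ under $P$ and $P_J$ differ in total variation by at most

$$(T_J+1)\sum_{j>J}\epsilon_j/\ell_j\le(T_J+1)/\ell_{J+1}.$$

Every word on the eight letters has positive $P_J$-probability. So we can choose $T_{J+1}$, and hence $\ell_{J+1}$, large enough that two things hold. The distance above is at most $2^{-J}$, and the conditional laws under $P$ and $P_J$ after words of length at most $T_J$ differ by less than $1/12$.

Then $P(E_J)\le2^{1-J}$, with wrongness still defined by $P_J$. Almost surely only finitely many $E_J$ occur. If the forecaster is sound for $P$, its errors are eventually below $1/12$, so for large $J$ none of its forecasts in $[2\ell_J,T_J]$ is wrong. Consequently, almost surely,

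$$N(T_J)<2\ell_J+\lceil n(T_J)/2\rceil\le n(T_J)$$

for all large $J$. By Step 2, $P$ satisfies Assumption 3, so $n(T)$ is not attainable. ∎
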